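\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\St}{\mathrm{St}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\conc}{\mathsf C}

\begin{document}

\title{Deep Stable neural networks: Bayesian inference reaches\\ the infinitely wide limit only at exponential width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep neural networks (NNs) with Stable-distributed weights converge, as the width $n$ grows, to a Stable stochastic process (SP), which has been proposed as a replacement for Gaussian SP priors. We determine how wide the NN must be for its Bayesian predictions, given any $k$ binary labels, to agree with those of the SP. For sigmoidal NNs with at least two hidden layers, a width exponential in $k$ is necessary and sufficient. A polynomial width suffices with Gaussian weights, with one hidden layer, or when the layers grow sequentially. We then solve the regime $\log n\asymp k$ for grouped data. The de Finetti measure of the groups satisfies a large deviation principle at speed $\log n$, whose integer-valued rate counts how many times hidden units must be reused to generate a given law. This yields the limiting marginal likelihood and posterior at any fixed depth. At sub-exponential widths the NN learns every within-group law, whereas the Stable SP can learn only positively associated laws. The transition is sharp: given $m$ pairs of negatively correlated labels with mutual information $\cI$, the posterior finds their law below the width $e^{m\cI}$, and declares them independent above it.
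\end{abstract}

\section{Introduction}

Infinitely wide limits of random neural networks (NNs) were introduced by \citet{Nea96} as a tool for Bayesian inference: a prior on a very large number of weights is replaced by a stochastic process (SP). Gaussian weights lead to a Gaussian SP at any depth \citep{Mat18}, in which no single hidden unit has any influence. To retain such ``hidden features'', \citet{Nea96} and \citet{Der06} suggested Stable weights, and the resulting limit for deep NNs was established by \citet{FFP21}. We start by recalling it.

Let $\St(\alpha,\sigma)$ be the law with characteristic function $\exp\{-\sigma^\alpha|t|^\alpha\}$. Unless stated otherwise, $\alpha\in(0,2)$. For an input $x\in\R^I$, the NN of depth $D\ge2$ and width $n$ is
\begin{equation}\label{nn}
f_j^{(1)}(x,n)=\sum_{h=1}^I w^{(1)}_{j,h}x_h+b^{(1)}_j,\qquad
f_j^{(l)}(x,n)=\frac1{n^{1/\alpha}}\sum_{h=1}^n w^{(l)}_{j,h}\,\phi(f_h^{(l-1)}(x,n))+b^{(l)}_j
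\end{equation}
for $l=2,\dots,D$. The weights are $\St(\alpha,\sigma_w)$, the biases are $\St(\alpha,\sigma_b)$, with $\sigma_w,\sigma_b>0$, and all are independent. We assume throughout that
\begin{gather}
\phi:\R\to[-1,1]\text{ is strictly increasing and of class $C^2$, with $\phi'$ and $\phi''$ bounded,}\label{A1}\\
\phi\text{ is definable in an o-minimal expansion of the real field.}\label{A2}
\end{gather}
The hyperbolic tangent and the logistic function satisfy both conditions \citep{Wil96}. Condition \eqref{A2} is used once, to bound a number of sign changes.

\begin{theorem}[Deep Stable NNs, \citealp{FFP21}]\label{known}
Fix $x_1,\dots,x_k\in\R^I$. As $n\to\infty$, the vectors $(f_j^{(l)}(x_i,n))_{i\le k}$, $j\ge1$, converge jointly in distribution to i.i.d. vectors $(f_j^{(l)}(x_i))_{i\le k}$. These are symmetric $\alpha$-Stable, and for $l\ge2$ their characteristic function is
\[
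\exp\Big\{-\sigma_b^\alpha\Big|\sum_i t_i\Big|^\alpha-\sigma_w^\alpha\,\E\Big|\sum_i t_i\,\phi(f_1^{(l-1)}(x_i))\Big|^\alpha\Big\}.
\]
\end{theorem}

In \eqref{nn} all layers have width $n$, which is the ``joint growth'' setting. In the ``sequential growth'' setting, the units of layer $D-1$ are replaced by i.i.d. copies of their limit, and the same Stable SP is obtained. \citet{FFP21} bounded the rate of convergence in both settings. Their exponent for joint growth deteriorates with $k$ once $D\ge3$, which suggests a real difference between the settings, although upper bounds cannot prove one. They left Bayesian inference as an open problem. Theorem \ref{known} has been extended to other weights and activations \citep{Jun21,Bor23}. \citet{Lor24a} gave a posterior sampler for a shallow Stable limit, and \citet{Lor24b} for a different, conditionally Gaussian, deep model. \citet{Cas24} proved contraction rates for finite heavy-tailed NNs whose weights are shrunk as a function of the sample size.

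These works do not say whether inference with the Stable SP resembles inference with a wide Stable NN. For a fixed data set it does, since weak convergence passes to the posterior under a bounded continuous likelihood; see \citet{Hro20} for the Gaussian case. The relevant question is how the width must scale with the amount of data. For Gaussian weights much attention has gone to the regime $n\asymp k$, which is understood rigorously for linear NNs \citep{Han23} and through statistical mechanics more generally \citep{Li21,Pac23}. Large deviations of Gaussian NNs occur at speed $n$ \citep{Mac24,Pap26}. We are not aware of a counterpart of either theory for the NN \eqref{nn}.

\subsection{Our contributions}

We consider binary labels with the logistic likelihood $\psi(z)=1/(1+e^{-z})$. The marginal likelihood of $y_1,\dots,y_k\in\{-1,1\}$ at the inputs $x_1,\dots,x_k$ is
\[
p_n(y_1,\dots,y_k)=\E\prod_{i=1}^k\psi\big(y_if_1^{(D)}(x_i,n)\big),
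\]
and $p_\infty$ is the same quantity for the limiting SP. Let $n^*(k,\epsilon)$ be the least $n_0$ such that
\[
|p_n(y_{k+1}\mid y_1,\dots,y_k)-p_\infty(y_{k+1}\mid y_1,\dots,y_k)|\le\epsilon
\]
for all $n\ge n_0$, all $I$, all inputs in $\R^I$ and all labels.

\begin{theorem}[The width needed for inference]\label{width}
Fix $\epsilon\in(0,1/2)$. There is a constant $C$, not depending on $k$, such that:
\begin{itemize}
\item[i)] if $\alpha<2$ and $D\ge3$, then under joint growth $2^{k/2-o(k)}\le n^*(k,\epsilon)\le e^{Ck}$;
\item[ii)] if $\alpha=2$, or $D=2$, or the growth is sequential, then $n^*(k,\epsilon)\le Ck^C$.
\end{itemize}
\end{theorem}

Thus joint and sequential growth are exponentially far apart, and so are Stable and Gaussian weights. The lower bound comes from an exact solution of the regime $\log n\asymp k$, which we now describe.

Suppose that the data fall into $m$ groups, such as subjects or tasks, each observed at the same distinct covariates $s_1,\dots,s_T\in\R^d$. The group is given to the NN by one-hot encoding, so the inputs are $(s_t,e_i)\in\R^{d+m}$, where $e_1,\dots,e_m$ is the standard basis. We allow $J\ge1$ output units, each producing its own label; $J=1$ is the setting above. Group $i$ then has a label array $Y_i\in\mathcal Y=\{-1,1\}^{J\times T}$, with
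\[
Y_{i,j,t}=1\iff f_j^{(D)}((s_t,e_i),n)+\zeta_{i,j,t}>0
\]
for i.i.d. logistic variables $\zeta_{i,j,t}$. Write $\xi_{v,i}$ for the weight from the $i$-th one-hot coordinate to the first-layer unit $v$, and $\omega$ for all the other weights and biases. Given $\omega$, the $Y_i$ are i.i.d. Their conditional law $Q_n=Q_n(\omega)$ is the de Finetti measure of the groups, and
\begin{equation}\label{mix}
p_n(y_1,\dots,y_m)=\E\prod_{i=1}^mQ_n(y_i),\qquad y_i\in\mathcal Y.
\end{equation}
It is a random element of the simplex $\cP$ of laws on $\mathcal Y$, and its distribution does not depend on $m$. We equip $\cP$ with the total variation distance $d_{TV}$.

A \emph{circuit} $G$ is a finite graph with vertices in layers $1,\dots,D$ and edges between consecutive layers. The upper end of an edge is a parent of the lower end, and the lower end is its child. Layer $D$ consists of the outputs $1,\dots,J$, and every other vertex has at least one parent. A circuit carries real edge weights $a_{v,c}$, biases $b_v$ and, in layer $1$, vectors $u_v\in\R^d$. It computes
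\[
g_v(s)=u_v\cdot s+b_v+\xi_v\quad\text{in layer }1,\qquad
g_v(s)=b_v+\sum_{c\text{ child of }v}a_{v,c}\,\phi(g_c(s))\quad\text{above it},
\]
where the $\xi_v$ are i.i.d. $\St(\alpha,\sigma_w)$. Let $q_G\in\cP$ be the law of the signs of $g_j(s_t)+\zeta_{j,t}$; it has full support. The number of \emph{reuses} in $G$ is
\[
r(G)=\sum_{v\text{ below layer }D}(\text{number of parents of }v-1),
\]
so $r(G)=0$ when $G$ consists of $J$ disjoint trees. Finally, set
\[
\cQ_r=\text{closure of }\{q_G:r(G)\le r\},\qquad R(q)=\inf\{r\ge0:q\in\cQ_r\}.
\]
Recall that a law is \emph{associated} if any two increasing functions have nonnegative covariance under it.

\begin{theorem}[Large deviations of the de Finetti measure]\label{ldp}
Let $r\ge0$ be an integer.
\begin{itemize}
\item[i)] If $F\subset\cP$ is closed and disjoint from $\cQ_r$, then $\PP[Q_n\in F]\le(\log n)^Cn^{-r-1}$ for some $C$ and all large $n$.
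\item[ii)] If $O\subset\cP$ is open and meets $\cQ_r$, then $\PP[Q_n\in O]\ge cn^{-r}$ for some $c>0$ and all large $n$.
\item[iii)] $Q_n$ converges in distribution to a limit $Q_\infty$, which satisfies \eqref{mix} and has support $\cQ_0$.
\item[iv)] Every law in $\cQ_0$ is associated. If $D\ge3$, then $R\le JT2^{JT}$ on the whole of $\cP$.
\end{itemize}
In particular, $Q_n$ satisfies a large deviation principle with speed $\log n$ and rate function $R$.
\end{theorem}

The size of a circuit and the values of its weights affect only the constants. Each reuse costs a factor $1/n$, whatever the value of $\alpha$. A likelihood is exponential in the sample size, so it can pay this price as long as $\log n$ is small compared with $m$. Below, $H$ is the entropy and $\KL$ is the Kullback--Leibler divergence.

\begin{theorem}[The posterior at exponential width]\label{post}
Let $D\ge3$, and suppose that the empirical law of $y_1,\dots,y_m\in\mathcal Y$ converges to $\mu$. Let $n=n_m\in\mathbb N\cup\{\infty\}$ tend to infinity, with $m^{-1}\log n\to\lambda\in[0,\infty]$. With $\infty\cdot0=0$, put
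\[
\Phi_\lambda(q)=\KL(\mu\,\|\,q)+\lambda R(q).
\]
Then
\[
-\frac1m\log p_n(y_1,\dots,y_m)\longrightarrow H(\mu)+\min_{\cP}\Phi_\lambda,
\]
and the posterior of $Q_n$ gives exponentially small mass to the complement of any neighbourhood of the set of minimizers of $\Phi_\lambda$.

For every $\mu$ there is $\lambda_0>0$ such that the posterior concentrates at $\mu$ whenever $\lambda<\lambda_0$. The posterior of the Stable SP concentrates at $\mu$ if and only if $\mu\in\cQ_0$.
\end{theorem}

The variational problem can be solved in the two basic cases.

\begin{cor}[Critical widths]\label{crit}
In the setting of Theorem \ref{post}:
\begin{itemize}
\item[i)] Let $J=1$ and $T=2$. If the two labels have nonnegative covariance under $\mu$, the posterior concentrates at $\mu$ for every $\lambda$. If they have negative covariance and mutual information $\cI$, it concentrates at $\mu$ when $\lambda<\cI$, and at the product of the marginals of $\mu$ when $\lambda>\cI$.
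\item[ii)] Let $T=1$ and $J=2K$. If under $\mu$ the labels form $K$ independent pairs, with mutual informations $\cI_1,\dots,\cI_K$, then $\min\Phi_\lambda=\sum_h\min(\lambda,\cI_h)$. Hence the number of transitions can be arbitrarily large.
\end{itemize}
\end{cor}

For example, let half of the groups have labels $(1,-1)$ and the other half $(-1,1)$. Given the first label of a new group, a NN of large width $n\le2^{0.99m}$ predicts the second correctly with probability tending to one. A NN of width $n\ge2^{1.01m}$, like the Stable SP, does no better than a coin. The critical width does not depend on $\alpha$, $\sigma_w$, $\sigma_b$, $\phi$ or $D\ge3$.

Several ingredients of the proofs are classical. Stable sums are governed by their largest terms \citep{LeP81}, and the large entries of a heavy-tailed matrix locally form a tree \citep{Ald92,BCC11}. Rate functions that count exceptional events are familiar in heavy-tailed large deviations \citep{Rhe19}, and o-minimality was applied to sigmoidal NNs by \citet{Mac93}. The main difficulty is Theorem \ref{ldp} i). On events of probability $n^{-r}$ the NN may contain weights as large as a power of $n$, so Lipschitz estimates do not allow us to discard its small connections. We replace them by an anti-concentration argument that needs no upper bound on the weights.

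\subsection{Organization of the paper}

Section \ref{sec2} proves Theorem \ref{ldp}. Section \ref{sec3} derives Theorem \ref{post} and Corollary \ref{crit} from it. Section \ref{sec4} treats arbitrary data sets and proves Theorem \ref{width}. Section \ref{sec5} discusses the results and their limits.

\section{Proof of Theorem \ref{ldp}}\label{sec2}

The width $n$ is always taken large, and $c,C$ are positive constants that may change from line to line. In Section \ref{skel} the inputs are arbitrary, and the constants depend only on $\alpha,\sigma_w,D$ and $J$.

\subsection{The skeleton of the NN}\label{skel}

Consider the $n$ rescaled weights $n^{-1/\alpha}w^{(l)}_{j,h}$ entering a unit of a layer $l\ge2$. They can be generated from three independent objects: their ordered moduli $\rho_1>\dots>\rho_n$, i.i.d. uniform signs $\varepsilon_h$, and a uniform permutation $\pi$. The weight $\varepsilon_h\rho_h$ is attached to the unit $\pi(h)$ of the layer below.

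Let $a$ be one rescaled weight and let $\varphi_n$ be the density of $|a|$. The tail expansion of the Stable density \citep[Chapter 2]{Zol86} gives a constant $\kappa>0$ such that, when $nt^\alpha$ is large,
\begin{equation}\label{tail}
n\varphi_n(t)=\alpha\kappa t^{-1-\alpha}\big(1+O(t^{-\alpha}/n)\big),\qquad
n\PP[|a|>t]=\kappa t^{-\alpha}\big(1+O(t^{-\alpha}/n)\big).
\end{equation}
Moreover, $n\PP[|a|>t]\le Ct^{-\alpha}$ for all $t>0$.

\begin{lem}\label{rows}
The laws of $\sum_h\rho_h^2$ are tight in $n$. There is $c_0>0$ such that, for $1\le M\le\sqrt n$:
\begin{itemize}
\item[i)] The event $\{\rho_M\ge c_0M^{-1/\alpha}\}$ has probability at least $1-e^{-cM}$. On it, the density of $(\rho_1,\dots,\rho_M)$ is $e^{O(M^2/n)}$ times a function that does not depend on $n$.
\item[ii)] If $Z_h\in[-1,1]$ are random variables and the signs are independent of $(\rho_h,Z_h)_{h\le n}$, then for $\eta>0$
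\[
\PP\Big[\Big|\sum_{h>M}\varepsilon_h\rho_hZ_h\Big|>\eta\Big]\le Ce^{-M}+2\exp\{-c\eta^2M^{2/\alpha-1}\}.
\]
\end{itemize}
\end{lem}

\begin{proof}
A union bound over sets of $h$ weights gives $\PP[\rho_h>zh^{-1/\alpha}]\le(eCz^{-\alpha})^h$. Summing over $h$ and letting $z\to\infty$ proves tightness, because $\sum_hh^{-2/\alpha}<\infty$. Taking $z^\alpha=e^2C$ shows that $\sum_{h>M}\rho_h^2\le CM^{1-2/\alpha}$ outside an event of probability $Ce^{-M}$. Hoeffding's inequality for the signs then gives ii).

By \eqref{tail}, if $c_0$ is small, the number of moduli above $c_0M^{-1/\alpha}$ is binomial with mean at least $2M$. The first claim in i) follows from Chernoff's bound. On that event $\rho_h^{-\alpha}\le CM$ for $h\le M$, so \eqref{tail} shows that the density is
\[
\frac{n!}{(n-M)!}\Big(\int_0^{\rho_M}\varphi_n\Big)^{n-M}\prod_{h\le M}\varphi_n(\rho_h)
=e^{O(M^2/n)}e^{-\kappa\rho_M^{-\alpha}}\prod_{h\le M}\alpha\kappa\rho_h^{-1-\alpha}.\qedhere
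\]
\end{proof}

Fix an integer $L\ge2$. Put $N_D=J$ and define, for $l=D,\dots,2$,
\begin{equation}\label{param}
K_l=(LN_l)^2,\quad \eta_l=(LN_l)^{-1-D/\alpha},\quad M_l=\big\lceil(L\eta_l^{-2})^{\alpha/(2-\alpha)}\big\rceil,\quad N_{l-1}=N_lM_l.
\end{equation}
Then $M_l\ge K_l\ge L$, $\eta_l\le K_l^{-1/\alpha}$, and $N:=\sum_lN_l\le L^C$. We always choose $L$ so that $N\le\sqrt n$.

The \emph{skeleton} $\cS$ is built from the top. It contains the $J$ output units. Whenever it contains a unit of a layer $l\ge2$, it also contains the $M_l$ edges of largest modulus entering that unit, and their lower ends. For such a unit $v$, the \emph{remainder} at the input $x$ is
\[
\Delta_v(x)=\sum_{h>M_l}\varepsilon_{v,h}\rho_{v,h}\,\phi\big(f^{(l-1)}_{\pi_v(h)}(x,n)\big).
\]
The outputs of the NN at $x$ are exactly those computed by $\cS$ after each $\Delta_v(x)$ is added to the bias of $v$.

We shall also use a second description. Let $\cT$ be the forest with $J$ roots in layer $D$ in which each vertex of a layer $l\ge2$ has $M_l$ ordered children. Give its vertices independent parameters, distributed as those of a unit of the same layer. A leaf receives a bias and input weights. Any other vertex receives a bias and the weights $\varepsilon_h\rho_h$, $h\le M_l$, on the edges to its children.

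Now visit the vertices layer by layer from the top. Each vertex not yet deleted assigns distinct, uniformly chosen indices in $\{1,\dots,n\}$ to its children. A \emph{collision} occurs when a child receives an index already used in its layer. That child and its descendants are then deleted, and its edge is redirected to the earlier vertex with the same index. The result has the law of $\cS$, and the number of collisions is $r(\cS)$. We may therefore define $\cT$ on the same probability space as the NN.

\begin{lem}\label{skeleton}
We have $\PP[r(\cS)>r]\le(2N^2/n)^{r+1}$. For each input $x$, outside an event of probability $CNe^{-cL}$, every vertex $v$ of $\cS$ in a layer $l\ge2$ satisfies $|\Delta_v(x)|\le\eta_l$.
\end{lem}

\begin{proof}
At most $N$ indices are drawn, and each produces a collision with conditional probability at most $N/(n-N)$. This gives the first claim. Whether a unit belongs to $\cS$ depends only on the layers above it, and is thus independent of its remainder. The second claim follows from Lemma \ref{rows} ii), since $\eta_l^2M_l^{2/\alpha-1}\ge L$ and $\cS$ has at most $N$ vertices.
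\end{proof}

\subsection{The upper bound}

We now use the inputs $(s_t,e_1)$ of a single group. Let $\PP_\xi$ denote probability with respect to the variables $\xi$ and $\zeta$, everything else being fixed. From this point of view $\cS$ is a circuit, and our goal is to show that $Q_n$ is close to $q_\cS$. Constants may depend on $r,\phi,\sigma_b$ and the $s_t$, but not on $n$ or $L$.

Write $\conc(Z;\eta)=\sup_z\PP_\xi[z\le Z\le z+\eta]$ for the concentration function. Adding an independent variable to $Z$ cannot increase it. For independent $Z_h$, the Kolmogorov--Rogozin inequality \citep{Rog61} states that
\begin{equation}\label{KR}
\conc\Big(\sum_hZ_h;\eta\Big)\le C\Big(\sum_h\big(1-\conc(Z_h;\eta)\big)\Big)^{-1/2}.
\end{equation}

Let $v$ be a vertex of $\cS$. Call a child of $v$ in $\cT$ \emph{private} if its subtree, the child included, contains no deleted vertex and no target of a redirected edge. Such a subtree is intact in $\cS$, and its only link to the rest of $\cS$ is the edge to $v$. Each collision spoils at most two children of $v$. Put
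\[
U_v(s)=\sum_{c\text{ private child of }v}a_{v,c}\,\phi(g_c(s)).
\]

\begin{lem}\label{anti}
Let $L$ be large. Outside an event of probability $CNe^{-cL}$, if $r(\cS)\le r$ then
\begin{equation}\label{spread}
\conc(U_v(s_t);\eta_l)\le\frac{C}{LN_l}
\end{equation}
for every $t$ and every vertex $v$ of $\cS$ in a layer $l\ge2$.
\end{lem}

\begin{proof}
Fix $t$, and let $g_v$ be the value computed in the forest $\cT$ at $s_t$. Say that $v$ is $\theta$-\emph{spread} if $\conc(\phi(g_v);\theta)\le1-\theta$. We first show, by induction on the layer, that there is $\theta>0$, independent of $n$ and $L$, such that each vertex is $\theta$-spread with probability at least $\theta$.

For a leaf, $g_v$ is a translate of $\xi_v$, so $\conc(g_v;\theta)\le1-\theta$ for a small constant $\theta$. For a higher vertex, let $\theta$ be the constant of the layer below. The same inequality then holds whenever $\rho_{v,1}\ge1$ and the first child is $\theta$-spread, which has probability at least $c\theta$.

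In both cases the unconditional laws of $g_v$ are tight. For a higher vertex this follows from Lemma \ref{rows}, because the second moment of $g_v-b_v$ with respect to the signs is at most $\sum_h\rho_{v,h}^2$. By Markov's inequality, there is a constant $z$ such that $\PP_\xi[|g_v|>z]\le\theta/2$ outside an event of probability $c\theta/2$. Choose
\[
0<\theta'<\min_{|u|\le z}\big(\phi(u+\theta)-\phi(u)\big).
\]
The preimage under $\phi$ of an interval of length $\theta'$ meets $[-z,z]$ in a set of diameter at most $\theta$. Hence $\conc(\phi(g_v);\theta')\le1-\theta/2$ with probability at least $c\theta/2$. Decreasing the constant completes the induction.

Different children have independent subtrees. By Chernoff's bound and Lemma \ref{rows} i), outside an event of probability $CNe^{-cL}$, every vertex $v$ of $\cT$ in a layer $l\ge2$ satisfies $\rho_{v,K_l}\ge c_0K_l^{-1/\alpha}$ and has at least $\theta K_l/2$ spread children among its first $K_l$. If $v\in\cS$ and $r(\cS)\le r$, at least $\theta K_l/2-2r\ge\theta K_l/4$ of these are private. Then \eqref{KR} gives
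\[
\conc\big(U_v(s_t);c_0\theta K_l^{-1/\alpha}\big)\le CK_l^{-1/2}.
\]
Since $\eta_l\le K_l^{-1/\alpha}$, covering by a bounded number of intervals proves \eqref{spread}. A union bound over $t$ concludes the proof.
\end{proof}

A vector $\delta=(\delta_v)$, indexed by the vertices of $\cS$ above layer $1$, is \emph{admissible} if $|\delta_v|\le\eta_l$ for $v$ in layer $l$. The next lemma is the key step. It allows the perturbation to depend on $\xi$ and $\zeta$ in any way.

\begin{lem}\label{stable}
Suppose that $r(\cS)\le r$ and that \eqref{spread} holds. Fix $j$ and $t$, and let $\Psi(\delta)$ be the value of $g_j(s_t)+\zeta_{j,t}$ in $\cS$ after $\delta$ is added to the biases. Then
\[
\PP_\xi\big[\mathbf 1\{\Psi(\delta)>0\}\ne\mathbf 1\{\Psi(0)>0\}\text{ for some admissible }\delta\big]\le C/L.
\]
\end{lem}

\begin{proof}
List the vertices above layer $1$ as $v_1,v_2,\dots$, with higher layers first. Let $A_i$ be the event that $\Psi(\delta)>0$ for some admissible $\delta$ supported on $\{v_1,\dots,v_i\}$. These events increase, and $A_0=\{\Psi(0)>0\}$.

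Fix $i\geq1$, and let $v=v_i$ lie in layer $l$. The private subtrees of $v$ contain none of $v_1,\dots,v_i$. Condition on $\zeta$ and on all the $\xi$'s outside these subtrees, which does not change the law of $U=U_v(s_t)$. For $\delta$ as in $A_i$, the value $\Psi(\delta)$ depends on the private subtrees and on $\delta_v$ only through $U+\delta_v$. Hence there is a set $B\subset\R$, fixed by the conditioning, such that
\[
A_{i-1}=\{U\in B\},\qquad A_i=\{U\in B+[-\eta_l,\eta_l]\}.
\]
Namely, $B$ is the set of real values of $U$ for which some admissible $\delta$ supported on $\{v_1,\dots,v_{i-1}\}$ makes $\Psi$ positive. We claim that $B$ has at most $\nu$ connected components, where $\nu$ depends only on $r,D,J$ and $\phi$.

Let the \emph{core} consist of $v$, the outputs, the vertices with at least two parents, and all their ancestors. At most $r$ vertices have several parents, and together they have at most $2r$ upward edges. So the core has at most $J+r+(2r+1)D$ vertices. A vertex outside the core has one parent, and its children are also outside the core. The rest of $\cS$ therefore consists of disjoint trees, each attached to the core by one edge. The private subtrees of $v$ are among them.

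For a core vertex $c$ above layer $1$, let $\beta_c$ be the sum of $b_c$, $\delta_c$ and the contributions of the trees attached to $c$, omitting $U$ if $c=v$. For a core vertex in layer $1$, let $\beta_c=g_c(s_t)$. The $\beta_c$ are continuous functions of disjoint sets of coordinates of $\delta$. As $\delta$ ranges over the admissible vectors supported on $\{v_1,\dots,v_{i-1}\}$, the vector $\beta$ thus ranges over a box $\prod_c[\beta_c^-,\beta_c^+]$. Consequently
\[
B=\Big\{u\in\R:\ \Psi_{\mathrm{core}}(u,\beta,a)+\zeta_{j,t}>0\text{ for some }\beta\in\prod_c[\beta_c^-,\beta_c^+]\Big\},
\]
where $a$ lists the weights within the core, and $\Psi_{\mathrm{core}}$ is built from sums, products and $\phi$ according to the graph of the core. By \eqref{A2}, for each of the finitely many possible graphs, this is a definable family of subsets of $\R$ with parameters $(a,\beta^-,\beta^+,\zeta_{j,t})$. In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components \citep[Chapter 3]{Dri98}. This proves the claim.

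The set $(B+[-\eta_l,\eta_l])\setminus B$ is therefore covered by $2\nu$ intervals of length $\eta_l$, and \eqref{spread} gives $\PP_\xi[A_i\setminus A_{i-1}]\le C/(LN_l)$. Layer $l$ has at most $N_l$ vertices, so these probabilities sum to at most $C/L$. This bounds the probability that $\Psi(0)\le0<\Psi(\delta)$ for some admissible $\delta$. The opposite change is handled in the same way, with $\Psi\le0$ in place of $\Psi>0$.
\end{proof}

We can now prove part i) of Theorem \ref{ldp}. Take $L=\lceil\log^2n\rceil$. By Lemma \ref{skeleton} and Markov's inequality, outside an event of probability $CLNe^{-cL}$, the remainders at all $T$ inputs are admissible with $\PP_\xi$-probability at least $1-1/L$. Use the same $\xi$ and $\zeta$ in the NN and in its skeleton. By Lemmas \ref{anti} and \ref{stable}, outside an event of probability
\[
(2N^2/n)^{r+1}+CLNe^{-cL}\le(\log n)^Cn^{-r-1},
\]
we have both $r(\cS)\le r$ and $d_{TV}(Q_n,q_\cS)\le C/L$. The compact sets $F$ and $\cQ_r$ are at positive distance, so this excludes $Q_n\in F$ for large $n$.

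\subsection{The lower bound and the limit}

For part ii), choose a circuit $G$ with $q_G\in O$ and $r(G)\le r$. Since $q_G$ is continuous in the parameters, we may assume that no edge weight is zero. If $G$ has $e$ edges and $h$ vertices below layer $D$, then $r(G)=e-h$. Let $\delta>0$ be less than half the modulus of every edge weight.

Let $\iota$ be an injective, layer-preserving map from the vertices of $G$ to the units of the NN which fixes the outputs. There are at least $(n/2)^h$ such maps. Let $E_\iota$ be the event that:
\begin{itemize}
\item[a)] each bias, covariate weight and edge weight of $G$ is within $\delta$ of the corresponding (rescaled) parameter of the NN;
\item[b)] every other rescaled weight entering a unit $\iota(v)$ above layer $1$ has modulus at most $\delta$.
\end{itemize}
This event depends only on $\omega$. By \eqref{tail}, $\PP[E_\iota]\ge c_\delta n^{-e}$.

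Given $E_\iota$, the parameters remain independent. The weights in b) are symmetric, with second moment at most $C\delta^{2-\alpha}/n$. Their total contribution to any unit thus has second moment at most $C\delta^{2-\alpha}$. Run $G$ with $\xi_v=\xi_{\iota(v),1}$. Since $\phi$ is bounded and Lipschitz, induction over the layers gives
\[
\E\big[\,|f_j^{(D)}((s_t,e_1),n)-g_j(s_t)|\;\big|\;E_\iota\big]\le C_G(\delta+\delta^{1-\alpha/2}).
\]
As $\psi$ is Lipschitz, $\E[d_{TV}(Q_n,q_G)\mid E_\iota]$ obeys a bound of the same form. We may therefore fix $\delta$ so that $\PP[Q_n\in O\mid E_\iota]\ge1/2$.

On $E_\iota$, the image of $\iota$ is the set of units reached from the outputs by descending along weights of modulus greater than $\delta$. So at most $h!$ of the events $E_\iota$ occur together, and
\[
\PP[Q_n\in O]\ge\frac1{2\,h!}\sum_\iota\PP[E_\iota]\ge cn^{h-e}\ge cn^{-r}.
\]

For part iii), by \eqref{mix} and Theorem \ref{known} every mixed moment of $Q_n$ converges to the corresponding value of $p_\infty$. Since $\cP$ is compact, $Q_n$ converges in distribution and \eqref{mix} holds in the limit. Parts i) and ii) with $r=0$ and the portmanteau theorem show that the support of $Q_\infty$ is $\cQ_0$.

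\subsection{The laws generated by circuits}

If $r(G)=0$, each first-layer vertex $v$ lies on a single path to a single output. Since $\phi$ is increasing, that output is monotone in $\xi_v$. The direction is the sign of the product of the weights on the path, and \emph{it does not depend on the covariate}. After reversing the signs of some $\xi_v$, all the labels are nondecreasing functions of the independent variables $\xi_v$ and $\zeta_{j,t}$. Nondecreasing functions of independent variables are associated \citep{Esa67}. Association is a closed condition on $\cP$, so it holds throughout $\cQ_0$.

The next lemma completes the proof of part iv), and so of Theorem \ref{ldp}.

\begin{lem}\label{rich}
Let $D\ge3$. Then $R\le JT2^{JT}$, and $R=0$ at every product law. If $JT=2$, then $R\le1$. If $J=1$ and $T=2$, then $\cQ_0$ is the set of laws with nonnegative covariance.
\end{lem}

\begin{proof}
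The sets $\cQ_r$ are closed, so we may take successive limits of the parameters of a circuit. First let $D=3$.

Choose $u$ such that the numbers $u\cdot s_t$ are distinct. As $z\to\infty$, the activation $\phi(z(u\cdot s_t-\tau)+\xi_v)$ tends to a nonrandom step function of $u\cdot s_t$, for any $\tau$ different from these numbers. Such steps and the constants span $\R^T$. Thus any nonrandom function of $t$ can be fed to a second-layer vertex, using fresh first-layer vertices and no reuse.

Let $o$ be a first-layer vertex with $g_o=\xi_o$, and let $\tau_1,\dots,\tau_T\in[-\infty,\infty]$. A second-layer vertex can compute $z(\phi(\xi_o)-\phi(\tau_t))$. As $z\to\infty$, its activation becomes a nonconstant affine function of
\begin{equation}\label{ind}
\mathbf 1\{\xi_o>\tau_t\}.
\end{equation}
This adds one parent to $o$. If all the $\tau_t$ are infinite, \eqref{ind} is nonrandom and a fresh vertex can replace $o$. If $\tau_t=+\infty$ for all $t$ but one, it produces a single jump at a single covariate.

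The outputs are affine combinations of these indicators. So we can make each $g_j(s_t)$ an arbitrary step function of the same variable $\xi_o$. If there are $S$ jumps in total, this takes $\max(S-1,0)$ reuses. For $D>3$, append a chain of $D-3$ vertices to each output. The chain applies a continuous strictly increasing function followed by an arbitrary affine map. The same step functions are then obtained by changing their values in layer $3$.

Given $q\in\cP$, split $\R$ into at most $2^{JT}$ intervals, which $\xi_o$ visits with probabilities $q(y)$. Put $g_j(s_t)=zy_{j,t}$ on the interval of $y$, and let $z\to\infty$. This shows that $R(q)\le JT2^{JT}$. Product laws require no jumps.

Let $JT=2$. By closure we may assume that $q$ has full support. Call the labels $Y_1,Y_2$, put $p_\pm=q(Y_2=1\mid Y_1=\pm1)$, and choose $\tau$ with $\PP[\xi_o>\tau]=q(Y_1=1)$. On $\{\xi_o>\tau\}$ let the two values computed be $z$ and $\psi^{-1}(p_+)$, and elsewhere $-z$ and $\psi^{-1}(p_-)$. There are two jumps, so letting $z\to\infty$ gives $R(q)\le1$.

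Finally, let $J=1$, $T=2$ and $p_+\ge p_-$, which means nonnegative covariance. Take three indicators $B,B',B''$ of the form \eqref{ind}, based on three different vertices $o$. Let $B$ have mean $q(Y_1=1)$ and be the same at both covariates. At $s_1$ let $B'=0$ and $B''=1$. At $s_2$ let their means be $p_-/p_+$ and $p_+$. The signs of $B+B'+2B''-5/2$ at $s_1,s_2$ have law $q$, and the circuit is a tree. Thus $q\in\cQ_0$. The converse follows from association.
\end{proof}

\section{Posterior asymptotics at exponential width}\label{sec3}

\subsection{Proof of Theorem \ref{post}}

The argument is Laplace's method. For $\lambda=\infty$ the conclusion is an instance of concentration on Kullback--Leibler projections \citep{Ber66}. Let $\mu_m$ be the empirical law of the data, and put
\[
\ell_m(q)=-\sum_y\mu_m(y)\log q(y),\qquad \ell(q)=H(\mu)+\KL(\mu\,\|\,q),\qquad Z_m(A)=\E[e^{-m\ell_m(Q_n)};Q_n\in A].
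\]
The marginal likelihood is $Z_m(\cP)$, and the posterior probability of $A$ is $Z_m(A)/Z_m(\cP)$. The function $\Phi_\lambda$ is lower semicontinuous, and it is finite at the uniform law. It therefore attains a finite minimum, at some $q^*$.

Fix $\epsilon>0$. There is a circuit with $r(G)\le R(q^*)$ and $\ell(q_G)<\ell(q^*)+\epsilon$. Since $q_G$ has full support, $\ell_m\le\ell(q^*)+2\epsilon$ on a fixed neighbourhood of $q_G$ for all large $m$. By Theorem \ref{ldp} ii), or iii) if $n=\infty$,
\[
Z_m(\cP)\ge cn^{-R(q^*)}e^{-m(\ell(q^*)+2\epsilon)}.
\]
If $\lambda=\infty$, then $R(q^*)=0$ and the power of $n$ is absent. In all cases
\begin{equation}\label{low}
\liminf_m\frac1m\log Z_m(\cP)\ge-H(\mu)-\min_\cP\Phi_\lambda.
\end{equation}

Now let $F$ be closed, and put $\cQ_{-1}=\emptyset$. Each $q\in F$ is the centre of a closed ball $A_q$ which is disjoint from $\cQ_{R(q)-1}$, and on which $\ell_m\ge\min(\ell(q),1/\epsilon)-\epsilon$ for large $m$. By Theorem \ref{ldp} i) and iii),
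\[
\limsup_m\frac1m\log\PP[Q_n\in A_q]\le-\lambda R(q).
\]
Covering $F$ by finitely many such balls and letting $\epsilon\to0$ gives
\begin{equation}\label{up}
\limsup_m\frac1m\log Z_m(F)\le-H(\mu)-\min_F\Phi_\lambda.
\end{equation}
The limit of the marginal likelihood follows from \eqref{low} and \eqref{up} with $F=\cP$. Concentration follows by taking for $F$ the complement of an open neighbourhood of the minimizers.

If $R(\mu)=0$, then $\mu$ is the only minimizer for every $\lambda$. Suppose that $R(\mu)=r\ge1$, which is finite by Lemma \ref{rich}, and set
\[
\lambda_0=\frac1r\min_{q\in\cQ_{r-1}}\KL(\mu\,\|\,q)>0.
\]
For $\lambda<\lambda_0$, every $q\ne\mu$ has $\Phi_\lambda(q)>\lambda r=\Phi_\lambda(\mu)$, whether $R(q)<r$ or $R(q)\ge r$. For $\lambda=\infty$, all minimizers lie in the closed set $\cQ_0$, which does not contain $\mu$. \qed

\subsection{Proof of Corollary \ref{crit}}

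For i), the case of nonnegative covariance follows from Lemma \ref{rich}. Otherwise, let $\bar\mu$ be the product of the marginals of $\mu$. It has full support, and $\mu(y)=\bar\mu(y)-\beta y_1y_2$ for some $\beta>0$. For $q$ of full support,
\[
\KL(\mu\,\|\,q)=\cI+\KL(\bar\mu\,\|\,q)+\beta\log\frac{q(1,1)\,q(-1,-1)}{q(1,-1)\,q(-1,1)}.
\]
The last term is nonnegative if $q\in\cQ_0$. By density, $\KL(\mu\,\|\,q)\ge\cI+\KL(\bar\mu\,\|\,q)$ on all of $\cQ_0$. So the minimum of $\Phi_\lambda$ on $\cQ_0$ is $\cI$, attained only at $\bar\mu$. Outside $\cQ_0$ we have $R=1$, and the minimum is $\lambda$, attained only at $\mu$ when $\lambda$ is finite. Comparing the two values proves i).

For ii), a circuit with $r$ reuses has $J-r$ more vertices than edges. It thus has at least $J-r$ connected components, each containing an output. Hence at most $r$ of the $K$ pairs have both outputs in the same component. Different components are independent under $q_G$. So $\KL(\mu\,\|\,q_G)$ is at least the divergence of $\mu$ from the product of its marginals on the components, which is the sum of $\cI_h$ over the separated pairs. Passing to the closure gives $\Phi_\lambda\ge\sum_h\min(\lambda,\cI_h)$. By Lemma \ref{rich}, equality is attained by using disjoint circuits for the pairs, with one reuse for each pair with $\cI_h>\lambda$ and independent labels for the others. \qed

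\section{Proof of Theorem \ref{width}}\label{sec4}

Here $J=1$, and the constants do not depend on $k$, $I$, the inputs or the labels. Write $\Lambda(f)=\prod_{i\le k}\psi(y_if(x_i))$ for the likelihood, and $p_n$ for its expectation. Both $\Lambda$ and $\log\Lambda$ are $1$-Lipschitz in each $f(x_i)$. In all the settings of the theorem,
\begin{equation}\label{evid}
p_n\ge e^{-Ck}\quad\text{for all large $n$, and hence for }n=\infty.
\end{equation}
Indeed, for $\alpha<2$, condition on the event that the bias and all rescaled weights of the output unit have modulus at most $1$. This event has probability at least $c$, and given it each $f(x_i)$ has second moment at most $C$. Then \eqref{evid} follows from Jensen's inequality and $-\log\psi(z)\le\log2+|z|$. For $\alpha=2$ no conditioning is needed.

A predictive probability is a ratio of two marginal likelihoods. For the upper bounds it is therefore enough to show that $|p_n/p_\infty-1|\le\epsilon/4$ at the stated widths.

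\subsection{The ``joint growth'' setting}

For the lower bound, take $T=2$ and $m$ groups whose labels alternate between $(1,-1)$ and $(-1,1)$. Then $\cI=\log2$ and $\bar\mu$ is uniform. Add a further group with first label $1$, so that $k=2m+1$. The predictive probability that its second label is $-1$ is
\[
\frac{\E[Q_n(1,-1)\mid y_1,\dots,y_m]}{\E[Q_n(1,-1)+Q_n(1,1)\mid y_1,\dots,y_m]}.
\]
By Corollary \ref{crit} i), this tends to $1$ if $n=\lfloor2^{(1-\delta)m}\rfloor$ with $\delta\in(0,1)$, and to $1/2$ if $n=\infty$. For even $k$, add one label from yet another group. This multiplies both integrands by a factor that concentrates at $1/2$, and leaves the limits unchanged. Since $\epsilon<1/2$ and $\delta$ is arbitrary, $n^*(k,\epsilon)\ge2^{k/2-o(k)}$.

For the upper bound, take $L=\lfloor n^\gamma\rfloor$ in \eqref{param}, with $\gamma>0$ so small that $N\le n^{1/4}$. Use this same $L$ at every width $n'\ge n$. Let $\tilde p_{n'}$ be the marginal likelihood of the tree $\cT$ associated with the width $n'$.

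Outside an event of probability $C/L$, all weights entering layer $l$ of $\cT$ have modulus at most $(LN_l)^{1/\alpha}$, for every $l$. Suppose also that there is no collision, and that the remainders are admissible at all $k$ inputs. Following the unique path from each vertex to the root, we find that at each input the outputs of the NN and of $\cT$ differ by at most
\[
C\sum_{l=2}^DN_l\eta_l(LN_l)^{D/\alpha}\le C/L.
\]
Lemma \ref{skeleton} now gives $|p_{n'}-\tilde p_{n'}|\le Ck/L+2N^2/n+CkNe^{-cL}$.

By Lemma \ref{rows} i), the laws of the parameters of $\cT$ at the widths $n$ and $n'$ are within total variation distance $CN(N^2/n+e^{-cL})$. Combining these bounds and letting $n'\to\infty$ yields
\begin{equation}\label{add}
|p_n-p_\infty|\le Ckn^{-c}.
\end{equation}
By \eqref{evid}, the relative error is at most $\epsilon/4$ once $n\ge e^{Ck}$, for a larger $C$. This proves i).

\subsection{The ``sequential growth'' setting, and one hidden layer}

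Let $\alpha<2$. In both cases the output of width $n'$, as a vector in $\R^k$, has the law of
\[
b\mathbf 1+\sum_{h\le n'}\varepsilon_h\rho_hZ_h.
\]
The $Z_h\in[-1,1]^k$ are i.i.d., independent of the other variables, and their law does not depend on $n'$. Given $n$, put $M=\lfloor n^{1/3}\rfloor$ and $\eta=M^{-(2/\alpha-1)/4}$. For $n'\ge n$ define
\[
\tilde p_{n'}=\E\Big[\Lambda\Big(b\mathbf 1+\sum_{h\le M}\varepsilon_h\rho_hZ_h\Big);\ \rho_M\ge c_0M^{-1/\alpha}\Big].
\]
By Lemma \ref{rows}, outside an event of probability $\tau=Cke^{-n^c}$, the condition on $\rho_M$ holds and all coordinates of the omitted sum are at most $\eta$ in modulus. Since $\log\Lambda$ is Lipschitz,
\[
e^{-k\eta}(\tilde p_{n'}-\tau)\le p_{n'}\le e^{k\eta}\tilde p_{n'}+\tau.
\]
The density estimate in Lemma \ref{rows} i) gives $\tilde p_{n'}=e^{O(M^2/n)}\tilde p_n$. If $n\ge Ck^C$ with $C$ large, then $k\eta\le1$, and $\tau\le p_{n'}/n$ by \eqref{evid}. Hence $|\log(p_n/p_{n'})|\le Ckn^{-c}$. Letting $n'\to\infty$ proves the claim.

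\subsection{Gaussian weights}

This case is elementary and serves as a benchmark; we do not seek the best exponent. Given the previous layer, the units of layer $l$ are i.i.d. centered Gaussian vectors with a random covariance matrix $\Sigma_n^{(l)}$. For $\Sigma_z=(1-z)\Sigma_0+z\Sigma_1$, Gaussian interpolation gives
\[
\frac{\mathrm d}{\mathrm dz}\E_{\Sigma_z}[F]=\frac12\sum_{u,v}(\Sigma_1-\Sigma_0)_{u,v}\,\E_{\Sigma_z}[\partial_u\partial_vF].
\]
With $F(f)=\phi(f_u)\phi(f_v)$, this shows that the covariance recursion is Lipschitz in the entrywise maximum norm. Apply Hoeffding's inequality at each layer of finite width. Outside an event of probability $Ck^2e^{-cn\eta^2}$, every entry of $\Sigma_n^{(D)}$ is within $C\eta$ of its limit.

Since $|\partial_u\partial_v\Lambda|\le\Lambda$, the same formula shows that $\log\E_\Sigma[\Lambda]$ then differs from $\log p_\infty$ by at most $Ck^2\eta$. Take $\eta=c\epsilon/k^2$. By \eqref{evid}, the exceptional event is negligible once $n\ge Ck^5$. This completes the proof of Theorem \ref{width}. \qed

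\section{Discussion}\label{sec5}

\subsection{Hidden features}

Stable weights were proposed so that individual hidden units would survive in the infinitely wide limit. They do survive: by Theorem \ref{ldp}, the limit gives positive prior mass to every neighbourhood of the law generated by any tree. What the limit loses is the ability to use a feature twice. In the example after Corollary \ref{crit}, the trait of a group must raise one label and lower the other, and a monotone NN needs two paths to do so. A gap between finite NNs and their limits, which motivated the study of Stable weights in \citet{FFP21}, therefore remains for the Stable SP.

For finite NNs the same fact is favourable. Gaussian NNs are forced into their limiting behaviour at polynomial width. On grouped data, Stable NNs learn every law at all sub-exponential widths tending to infinity, with no tuning of the width to the sample size.

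\subsection{Computation}

\citet{FFP21} observed that discretizing the spectral measures layer by layer is the same as sampling a finite NN. By \eqref{add}, a polynomial number of atoms then approximates the prior probability of any labelling up to a small additive error. Theorem \ref{width} shows that, for $D\ge3$, the same scheme needs exponentially many atoms to approximate the posterior in the worst case, however well the finite model is sampled. The source of the error is the sharing of lower units between upper ones.

\subsection{Open problems}

Our lower bound uses an input dimension proportional to $k$, and it is a worst-case statement about the labels. We do not know the order of $n^*$ in a fixed input dimension. We have identified $\cQ_0$ explicitly for one output and two covariates, and a description of the sets $\cQ_r$ for larger $T$ would give further critical widths. Finally, the proofs use binary labels and bounded monotone activations. Real-valued responses and the ReLU, for which large weights interact with the tails of the output, require new arguments.

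\end{document}
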